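# On minimax estimation for spherically symmetric distributions and balanced loss functions: symmetry breaking and the Cheeger constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the centre $\theta$ of a spherically symmetric $X\in\mathbb R^d$ under concave balanced losses with target $X$. For non-unimodal densities, $X$ need not be minimax, and the best equivariant estimators can form a sphere $\{X+v:\|v\|=r_0\}$. We determine what becomes of the Stein effect in this case. **(a)** The estimator $(1-r_0/\|X\|)X$ dominates all of them, in every dimension. **(b)** Restricting $\theta$ to a dilated domain $m\Omega$ lowers the minimax risk by $(\kappa+o(1))h(\Omega)/m$, where $\kappa$ is explicit and $h$ is the Cheeger constant. For convex $\Omega$ and $d\ge2$, this gain is attained by estimators that remain minimax on $\mathbb R^d$. **(c)** Under regularity conditions, proper Bayes minimax estimators exist for all $d\ge2$, with priors having moments of all orders.

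## 1. Introduction

Balanced losses, which go back to Zellner [19], charge an estimate both for its error and for its distance from a target estimator. Let $X=\theta+Z$, where $Z$ has Lebesgue density $f(\|z\|^2)$ on $\mathbb R^d$. For the target $X$, a weight $\omega\in[0,1)$ and an increasing concave $\rho$, two such losses are

$$\omega\,\rho(\|\delta-X\|^2)+(1-\omega)\,\rho(\|\delta-\theta\|^2),\tag{1}$$

$$\rho\big(\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2\big).\tag{2}$$

Marchand and Strawderman [15] found Baranchik-type estimators that dominate $X$ for scale mixtures of normals. Hobbad, Marchand and Ouassou [10] extended this to general $f$ for $d\ge4$, with a non-unimodal Kotz density as their main illustration.

That extension raises a question which cannot arise for scale mixtures. If $Z$ lies near a sphere and the loss is concave, it may pay to bet on one point of the sphere rather than on its centre. Then $X$ is not minimax, contrary to the remark opening Section 2.1 of [10], and no best translation equivariant estimator is rotation equivariant. *What becomes of the Stein effect when symmetry is broken in this way?*

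The existing theory mostly concerns a unique best equivariant estimator. Under regularity conditions it is admissible exactly for $d\le2$ [5, 6]. For the normal model and quadratic loss, spherically symmetric proper Bayes minimax estimators exist exactly for $d\ge5$ [17, 18]. In the same setting, Bickel [3], Levit [13] and Berkhin and Levit [2] showed that the restriction $\theta\in m\Omega$ lowers the minimax risk by about $4\lambda_2(\Omega)/m^2$, where $\lambda_2(\Omega)$ denotes the first Dirichlet eigenvalue of the Laplacian. The closest work we know on non-uniqueness is one-dimensional: Blackwell [4] and Farrell [8] obtained inadmissibility by switching between two best equivariant estimators.

We show that these conclusions all change when symmetry is broken. For $d\ge2$ the gain at infinity has order $\|\theta\|^{-1}$, against $\|\theta\|^{-2}$ for the James–Stein estimator. The eigenvalue gives way to an isoperimetric constant, and two dimensions suffice for proper Bayes minimaxity. We also treat the transition, where eigenvalues of the $q$-Laplacian appear. All the results cover both losses, including the case $\omega=0$.

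Sections 2 and 3 deal with unrestricted and restricted $\theta$, and Section 4 with Bayes estimators. Section 5 works out the Kotz example. Two technical lemmas are in the Appendix.

## 2. Risk analysis for unrestricted $\theta$

### 2.1. Preliminary results and definitions

The following condition is in force throughout.

**C1:** $\rho$ is continuous, strictly increasing and concave on $[0,\infty)$, $\rho(0)=0$, and $\mathbb E[\|Z\|\rho(\|Z\|^2)]<\infty$.

Write $R(\theta,\delta)$ for the risk, $\sigma$ for the uniform probability on the unit sphere $S$, and $C$ for constants that may change from line to line. Put $w(z)=1+\rho(\|z\|^2)$. By dominated convergence,

$$\mathbb E\big[w(Z)\min(\|Z\|/\lambda,\ \|Z\|^2/\lambda^2)\big]=o(1/\lambda)\qquad(\lambda\to\infty).\tag{3}$$

Let $W(z,v)$ be the loss (1) or (2) when $X-\theta=z$ and $\delta-X=v$. It is a continuous function of $\|z\|$, $\|v\|$ and $z^\top v$, and is strictly increasing in $z^\top v$. Since $\rho$ is subadditive, $W(z,v)\le Cw(z)$ for bounded $v$. Define the continuous functions

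$$\Psi(r)=\mathbb E\,W(Z,re_1),\qquad b(r)=\mathbb E[Z_1W(Z,re_1)],\qquad r\ge0 .$$

The estimator $X+v$ has constant risk $\Psi(\|v\|)$. By symmetry,

$$\mathbb E[Z\,W(Z,ru)]=b(r)u\qquad(u\in S).\tag{4}$$

Pairing $z$ with $-z$ shows that $b(0)=0$ and that $b(r)>0$ for $r>0$.

Fix $N$ with $\Psi(0)<N<\rho(\infty)$. Since $W(z,v)\to\rho(\infty)$ as $\|v\|\to\infty$, there are $K,\eta>0$ such that

$$\mathbb E\min\{W(Z,v),N\}\ge\Psi(0)+\eta\qquad\text{for }\|v\|\ge K.\tag{5}$$

Hence $\Psi$ attains its minimum $M$ on a compact set $\mathcal M\subset[0,K)$. Put

$$\kappa=\max_{r\in\mathcal M}b(r),$$

and let $r_0\in\mathcal M$ attain this maximum. Thus $\kappa>0$ exactly when $\mathcal M\ne\{0\}$.

For lower bounds we truncate the loss. Let $\widetilde W=\min(W,C_0w)$, with $C_0\ge N$ so large that $\widetilde W=W$ for $\|v\|\le K$. Put

$$T(z,v)=\widetilde W(z,v)-W(z,0),\qquad \Delta(v)=\mathbb E\,\widetilde W(Z,v)-M.$$

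Then $|T|\le C_0w$ and $\Delta\ge0$, and $\Delta(v)\ge\eta$ for $\|v\|\ge K$.

**Lemma 2.1.** *Let $\pi$ be a probability density, let $\pi_m(\theta)=m^{-d}\pi(\theta/m)$, and put*

$$F_m(y)=\sup_v\Big\{\mathbb E\big[T(Z,v)\{\pi(y)-\pi(y-Z/m)\}\big]-\pi(y)\Delta(v)\Big\}.\tag{6}$$

*Every estimator $\delta$, randomized or not, satisfies*

$$\int\{M-R(\theta,\delta)\}\,\pi_m(\theta)\,d\theta\le\int F_m(y)\,dy.$$

*If $\pi\in C_c^\infty$, then $\limsup_{m\to\infty}m\int F_m\le\kappa\int\|\nabla\pi\|$.*

**Proof.** Fubini's theorem and the substitution $x=my$ give

$$\int R(\theta,\delta)\pi_m(\theta)\,d\theta\ge\int\inf_v\mathbb E[\widetilde W(Z,v)\pi(y-Z/m)]\,dy .$$

The first claim follows, because $\mathbb E[W(Z,0)\{\pi(y)-\pi(y-Z/m)\}]$ integrates to zero in $y$.

For the second, we have $mF_m\le G_m+E_m$, where

$$G_m(y)=\sup_v\big\{\nabla\pi(y)^\top\mathbb E[Z\,T(Z,v)]-m\pi(y)\Delta(v)\big\},$$

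$$E_m(y)=C_0\,\mathbb E\big[w(Z)\,\big|m\{\pi(y)-\pi(y-Z/m)\}-Z^\top\nabla\pi(y)\big|\big].$$

For fixed $Z$, the integral in $y$ of the absolute value tends to $0$ and is at most $2\|Z\|\int\|\nabla\pi\|$. So $\int E_m\to0$.

Next, $0\le G_m\le C\|\nabla\pi\|$, and $\nabla\pi=0$ wherever $\pi=0$. If $\pi(y)>0$, only those $v$ with $\Delta(v)=O(1/m)$ contribute to the supremum, and their norms approach $\mathcal M$. By (4), $\limsup G_m(y)\le\kappa\|\nabla\pi(y)\|$. Fatou's lemma completes the proof. ∎

### 2.2. Dominance finding

For $r>0$ put

$$\delta_r(X)=\Big(1-\frac r{\|X\|}\Big)X,\qquad\gamma_r(\theta)=\Psi(r)-R(\theta,\delta_r).$$

The function $\gamma_r(\theta)$ is jointly continuous, by dominated convergence. In the next theorem, the value of the minimax risk is the one given by the invariance principle [12], and the case $d=1$ of the dominance is the idea of [4, 8].

**Theorem 2.1.**

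**(a)** *The minimax risk is $M$. If $0\notin\mathcal M$, then no estimator $X+g(X)$ with $g(x)\to0$ at infinity is minimax. This includes $X$ and the Baranchik-type estimators of [10].*

**(b)** *We have $\gamma_r(\theta)\ge0$, with strict inequality at $\theta=0$, and at every $\theta$ if $d\ge2$. In particular, if $r_0>0$, then $\delta_{r_0}$ is minimax and dominates every estimator $X+v$.*

**(c)** *As $\|\theta\|\to\infty$, $\|\theta\|\gamma_r(\theta)\to(d-1)b(r)$, uniformly for bounded $r$.*

**Proof.** (a) The estimator $X+r_0e_1$ has risk $M$, and Lemma 2.1 gives $M-\sup_\theta R(\theta,\delta)\le O(1/m)$ for every $\delta$. If $g\to0$ at infinity, Fatou's lemma gives $\liminf_{\|\theta\|\to\infty}R(\theta,X+g(X))\ge\Psi(0)$.

(b) Write $\theta=\|\theta\|e$ and $X=\|X\|U$ with $e,U\in S$. Then

$$(U-e)^\top Z=(\|X\|+\|\theta\|)(1-U^\top e)\ge0 .$$

Hence $W(Z,-rU)\le W(Z,-re)$, strictly unless $U=e$. The right side has mean $\Psi(r)$. The event $U\ne e$ has probability $1$ if $d\ge2$, and probability $1/2$ if $d=1$ and $\theta=0$.

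(c) The risk depends only on $\lambda=\|\theta\|$, so we may take $\theta=\lambda\Theta$, with $\Theta\sim\sigma$ independent of $Z$. Given $Z$, the vector $U$ is the direction of $a+\Theta$, where $a=Z/\lambda$. For $\|a\|\le1/2$, the sphere $a+S$ is the radial graph $u\mapsto(a^\top u+j)u$, with $j=\{1-\|a\|^2+(a^\top u)^2\}^{1/2}$. The cosine of the angle between its normal and $u$ is $j$. So $U$ has $\sigma$-density

$$(a^\top u+j)^{d-1}/j=1+(d-1)a^\top u+O(\|a\|^2).$$

By (3), the remainder and the event $\|Z\|>\lambda/2$ contribute $o(1/\lambda)$. Therefore

$$\gamma_r(\theta)=-\frac{d-1}{\lambda}\int u^\top\mathbb E[Z\,W(Z,-ru)]\,\sigma(du)+o(1/\lambda),$$

and (4) gives the result. ∎

### 2.3. Examples and discussion

**2.3.1. Cases where $X$ is minimax.** It suffices that $\mathbb E\rho(c\|Z+v\|^2)\ge\mathbb E\rho(c\|Z\|^2)$ for all $c>0$ and all $v$. This holds for non-increasing $f$, by Anderson's inequality [1]. It also holds for every $f$ if $z\mapsto\rho(\|z\|^2)$ is subharmonic, as one sees by averaging over the direction of $v$. An example is $\rho(t)=\log(1+t)$ with $d\ge2$, so the numerical study in [10] is unaffected. The dominance theorems of [10] do not use minimaxity.

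**2.3.2. No weight $\omega<1$ guarantees minimaxity.** For a moment let $Z\sim\sigma$ and $\rho(t)=\min(t,c)$, with $c=1$ for loss (1) and $c=1-\omega$ for loss (2). Then

$$\Psi(r)-\Psi(0)=-(1-\omega)\,r\,\mathbb E|Z_1|+O(r^2),$$

which is negative for small $r>0$. Fix such an $r$. The strict inequality survives when $Z$ is spread over a thin shell and $\rho$ is replaced by a close enough smooth, strictly increasing, concave function. So $0\notin\mathcal M$ occurs for both losses, every $d$ and every $\omega<1$.

## 3. Risk analysis for $\theta\in m\Omega$

### 3.1. Preliminary results and definitions

Let $\Omega$ be a bounded connected open set with Lipschitz boundary. Put

$$M_m=\inf_\delta\sup_{\theta\in m\Omega}R(\theta,\delta),$$

and let $M_m^*$ be the same infimum taken over estimators that are minimax on $\mathbb R^d$. With $\operatorname{Per}$ denoting perimeter and $|\cdot|$ volume, define

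$$h(\Omega)=\inf_{E\subset\Omega}\frac{\operatorname{Per}(E)}{|E|},\qquad h^*(\Omega)=\inf_{E\text{ bounded}}\frac{\operatorname{Per}(E)}{|E\cap\Omega|},\qquad\lambda_q(\Omega)=\inf_{0\le u\in C_c^\infty(\Omega)}\frac{\int\|\nabla u\|^q}{\int u^q},$$

where denominators are required to be positive. Here $h$ is the Cheeger constant and $\lambda_q$ is the first Dirichlet eigenvalue of the $q$-Laplacian.

Call a smooth field $V:\mathbb R^d\to\mathbb R^d$ *regular* if $\sup\|V\|<1$ and $\|D^jV(y)\|\le C(1+\|y\|)^{-j}$ for $j=1,2$. Shifting $X$ by $-r_0V$ would be costly, since the shift has the wrong length. We use instead shifts of length exactly $r_0$, whose directions oscillate with local mean $-V$.

**Lemma 3.1.** *For each regular $V$ there are non-randomized estimators $\delta^{(m)}$ such that, uniformly in $\theta\in\mathbb R^d$ as $m\to\infty$,*

$$R(\theta,\delta^{(m)})=M-\frac\kappa m(\operatorname{div}V)(\theta/m)+\frac{o(1)}{m+\|\theta\|}.$$

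**Proof.** The Poisson kernel

$$\psi(y,u)=\frac{1-\|V(y)\|^2}{\|V(y)-u\|^d}$$

is a probability density in $u$ with respect to $\sigma$, with mean $V(y)$. Consider the randomized estimator $X-r_0U$, where $U$ has conditional density $\psi(X/m,\cdot)$ given $X$. With $y=\theta/m$, its risk is

$$\int\mathbb E[W(Z,-r_0u)\,\psi(y+Z/m,u)]\,\sigma(du).$$

We have $\|D_y^j\psi\|\le C(1+\|y\|)^{-j}$ for $j=0,1,2$. Putting $t=\|Z\|/(m+\|\theta\|)$, we obtain

$$\big|\psi(y+Z/m,u)-\psi(y,u)-m^{-1}Z^\top\nabla_y\psi(y,u)\big|\le C\min(t,t^2),$$

by Taylor's formula if $t\le1/2$ and by bounding each term otherwise. By (3), this remainder contributes $o(1)/(m+\|\theta\|)$. The constant term contributes $M$. By (4), the linear term contributes

$$-\frac\kappa m\int u^\top\nabla_y\psi(y,u)\,\sigma(du)=-\frac\kappa m\operatorname{div}V(y).$$

Lemma 7.2, with $\varepsilon=1/m$, removes the randomization. ∎

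### 3.2. Minimax findings

The next theorem is our main result. It requires nothing beyond **C1**.

**Theorem 3.1.**

**(a)** *For $d\ge1$, $\ \lim_{m\to\infty}m(M-M_m)=\kappa\,h(\Omega)$.*

**(b)** *For $d\ge2$, $\ \lim_{m\to\infty}m(M-M_m^*)=\kappa\,h^*(\Omega)$.*

**(c)** *If $\Omega$ is convex, the two limits are equal.*

**Proof.** Let $E$ be bounded, of positive volume and finite perimeter, and let $\pi$ be a mollification of $\mathbf 1_E/|E|$. Then $\int\|\nabla\pi\|\le\operatorname{Per}(E)/|E|$.

If $\overline E\subset\Omega$, we may take $\pi$ supported in $\Omega$, and Lemma 2.1 gives $\limsup m(M-M_m)\le\kappa\operatorname{Per}(E)/|E|$. By Lemma 7.1(a), such sets suffice to compute $h(\Omega)$.

For general $E$ and a minimax $\delta$, the function $M-R(\cdot,\delta)$ is non-negative, so

$$\Big\{M-\sup_{m\Omega}R(\cdot,\delta)\Big\}\int_\Omega\pi\le\int F_m .$$

As the radius of mollification tends to $0$, $\int_\Omega\pi\to|E\cap\Omega|/|E|$. Hence $\limsup m(M-M_m^*)\le\kappa h^*(\Omega)$.

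The reverse inequalities are trivial if $\kappa=0$, so let $\kappa>0$. For (a), apply Lemma 3.1 to the field of Lemma 7.1(b). For (b), apply it to the field of Lemma 7.1(c). In the latter case we also get, uniformly in $\theta\in\mathbb R^d$,

$$R(\theta,\delta^{(m)})\le M-\frac{\kappa c-o(1)}{m+\|\theta\|}$$

with $c>0$, so $\delta^{(m)}$ is minimax for large $m$.

Finally, $h^*\le h$ always. For convex $\Omega$, the standard inequality $\operatorname{Per}(E\cap\Omega)\le\operatorname{Per}(E)$ gives $h^*\ge h$. ∎

When $\mathcal M=\{0\}$ these limits vanish, and the rate is set by the flatness of $\Psi$ at $0$.

**Theorem 3.2.** *Suppose that $Z$ has moments of all orders, that $\rho\in C^1(0,\infty)$, and that $\rho(t)=o(\sqrt t)$ as $t\to0$. Suppose also that $\mathcal M=\{0\}$ and that $\Psi(r)-M\sim Ar^p$ as $r\to0$, with $A>0$ and $p>1$. Put $q=p/(p-1)$ and $\beta=b'(0)$. Then $\beta>0$ and*

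$$\lim_{m\to\infty}m^q(M-M_m)=\beta^q\Big(\frac{q-1}{A}\Big)^{q-1}\lambda_q(\Omega).$$

**Proof.** Concavity gives $s\rho'(s^2)\le\rho(s^2)/s$. It follows that $W$ is $C^1$, with $\|\nabla_vW\|\le C(1+\|z\|+\|v\|)$. Since $\nabla_vW(z,0)$ is a positive radial multiple of $z$, we have $\mathbb E[\nabla_vW(Z,0)Z^\top]=\beta I$ with $\beta>0$. Put $k=\{\beta(q-1)/A\}^{q-1}$, so that the claimed limit is $k\beta\lambda_q(\Omega)$.

*Attaining the limit.* Take $V$ from Lemma 7.1(d). Put $v_m=-km^{1-q}V$ and $\delta=X+v_m(X/m)$. With $y=\theta/m$,

$$R(\theta,\delta)=\Psi(\|v_m(y)\|)-\frac{k}{m^q}\int_0^1\mathbb E\Big[\nabla_vW\big(Z,v_m(y+\tfrac{sZ}m)\big)^\top DV(y+\tfrac{sZ}m)\,Z\Big]ds .$$

We have $(q-1)p=q$ and $Ak^p=k\beta(q-1)$. So dominated convergence gives, uniformly in $y$,

$$m^q\{M-R(\theta,\delta)\}\to k\beta\{\operatorname{div}V(y)-(q-1)\|V(y)\|^p\}.$$

On $\Omega$ this is at least $k\beta(\lambda_q(\Omega)-\varepsilon)$.

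*Bounding the gain.* Let $\pi=u^q$, with $0\le u\in C_c^\infty(\Omega)$ and $\int u^q=1$. By Lemma 2.1, it suffices to show that $m^q\int F_m\to k\beta\int\|\nabla u\|^q$.

A non-negative function with bounded Hessian satisfies $\|\nabla u\|^2\le Cu$. So $s=\sqrt u$ is Lipschitz, and

$$|\pi(y)-\pi(y-\xi)|\le C\{s(y)^{2q-1}\|\xi\|+\|\xi\|^{2q}\}.$$

With $a=\min(\|v\|,K)$, we have $|T(z,v)|\le C(1+\|z\|^2)a$ and $\Delta(v)\ge c\,a^p$ for some $c>0$. The expression maximized in (6) is therefore at most

$$Ca\{s(y)^{2q-1}m^{-1}+m^{-2q}\}-c\,s(y)^{2q}a^p.\tag{7}$$

That expression vanishes at $v=0$. Maximizing (7) over $a\le K$ gives $0\le m^qF_m(y)\le C\{s(y)^q+m^{-q}\}$. Thus $m^qF_m$ is bounded, and it tends to $0$ where $u=0$.

If $u(y)>0$, then (7) shows that only $v=m^{1-q}v'$ with $v'$ bounded can contribute. The expression in (6), multiplied by $m^q$, converges uniformly for such $v'$. Hence

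$$m^qF_m(y)\to\sup_{v'}\{\beta\,\nabla\pi(y)^\top v'-A\pi(y)\|v'\|^p\}=k\beta\|\nabla u(y)\|^q.$$

The points at distance at least $1$ from $\Omega$ contribute at most $C_0\mathbb E[w(Z)\mathbf 1\{\|Z\|\ge m\}]=o(m^{-q})$ to $\int F_m$. Bounded convergence applies on the remaining set. ∎

### 3.3. Examples and discussion

**3.3.1. Balls.** The unit ball has $h=h^*=d$. So for $\kappa>0$ and $d\ge2$, the best guaranteed gain on $\|\theta\|<m$ is asymptotically $d\kappa/m$, whether or not global minimaxity is imposed. By Theorem 2.1, the single estimator $\delta_{r_0}$ obtains the fraction $(d-1)/d$ of this gain without knowing $m$.

**3.3.2. Choices of $\rho$.** For $Z\sim N_d(0,I_d)$, $\rho(t)=t$ and $\omega=0$, we have $p=2$, $A=1$ and $\beta=2$. Theorem 3.2 then returns the classical $4\lambda_2(\Omega)/m^2$. For the same model and loss (1), with $\omega>0$ and $\rho(t)=t^{p/2}$, $1<p<2$, it applies with $A=\omega$. So every $q>2$ occurs.

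Since $\lambda_q(\Omega)\to h(\Omega)$ as $q\downarrow1$ [11], Theorem 3.1(a) can be read as the endpoint $q=1$.

## 4. Proper Bayes minimax estimators

In this section we add the following condition.

**C2:** $\rho\in C^2[0,\infty)$ and $t\rho''(t)$ is bounded; $\mathbb E\,e^{c\sqrt{\|Z\|}}<\infty$ for all $c$; and $\mathcal M=\{r_0\}$, with $r_0>0$ and $\Psi''(r_0)>0$.

The first part implies that $W$ is $C^2$ with bounded second derivatives in $v$, so $\Psi$ and $b$ are $C^2$. Consider the proper priors

$$\pi_{c,s}(\theta)\propto e^{-H(\theta)},\qquad H(\theta)=c\,(s^2+\|\theta\|^2)^{1/4},\qquad c>0,\ s\ge1 .$$

**Theorem 4.1.** *Let $d\ge2$, assume **C2**, and put*

$$c_0=\frac{\sqrt{8(d-1)\,\kappa\,\Psi''(r_0)}}{|b'(r_0)|}\in(0,\infty].$$

**(a)** *If $c<c_0$ and $s$ is large enough, the Bayes estimator for $\pi_{c,s}$ is admissible and minimax, with risk strictly below $M$ at every $\theta$.*

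**(b)** *If $c>c_0$, no Bayes estimator for $\pi_{c,s}$ is minimax, whatever the value of $s$.*

**Proof.** Fix $c$ and write $\pi=\pi_{c,s}$.

*Direction of the Bayes shift.* Let $x=te$ with $t>0$ and $e\in S$. The posterior risk of $x+v$ is proportional to $\mathbb E[W(Z,v)\pi(x-Z)]$. Take $r>0$ and $u\in S\setminus\{e\}$, and let $z\mapsto\bar z$ be the reflection exchanging $u$ and $e$. The function $L(z)=W(z,-ru)-W(z,-re)$ satisfies $L(\bar z)=-L(z)$. Both $L(z)$ and $\pi(x-z)-\pi(x-\bar z)$ have the sign of $z^\top(e-u)$. Hence

$$2\,\mathbb E[L(Z)\pi(x-Z)]=\mathbb E\big[L(Z)\{\pi(x-Z)-\pi(x-\bar Z)\}\big]>0 .$$

A Bayes estimate therefore has the form $x-re$, where $r\ge0$ minimizes

$$J(r,t)=\mathbb E[W(Z,-re_1)\Lambda_t(Z)],\qquad\Lambda_t(z)=e^{H(te_1)-H(te_1-z)}.$$

*Length of the Bayes shift.* Put $\tau=(s^2+t^2)^{1/2}$. All estimates below are uniform in $s\ge1$ and $t\ge0$, and $o(\cdot)$ refers to $\tau\to\infty$.

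The function $\langle x\rangle=(s^2+\|x\|^2)^{1/2}$ is $1$-Lipschitz and at least $1$. We have

$$\langle x\rangle\le(1+\|z\|)\langle x-z\rangle,\qquad\|D^2H(x)\|\le C\langle x\rangle^{-3/2},\qquad|\log\Lambda_t(z)|\le c\min\big(\|z\|^{1/2},\,\|z\|\tau^{-1/2}\big).\tag{8}$$

Put $\zeta=\partial_1H(te_1)=\tfrac c2t\tau^{-3/2}$ and $G(z)=(1+\|z\|)^4e^{c\sqrt{\|z\|}}$. Taylor's formula and (8) give

$$|\Lambda_t(z)-1-\zeta z_1|\le C\tau^{-1}G(z),\qquad|\partial_t\Lambda_t(z)|\le C\tau^{-3/2}G(z).$$

Consequently

$$J(\cdot,t)=\Psi-\zeta b+O(\tau^{-1})\ \text{ in }C^2[0,K],\qquad\partial_t\partial_rJ=O(\tau^{-3/2})\ \text{ on }[0,K].$$

By (5), $J(r,t)\ge M+\eta-o(1)$ for $r\ge K$. So for $\tau$ at least some $\tau_0$, all minimizers of $J(\cdot,t)$ lie in an interval about $r_0$ on which $\partial_r^2J\ge\Psi''(r_0)/2$. The minimizer $\phi(t)$ is then unique, and $\phi(t)=r_0+o(1)$. The implicit function theorem gives $|\phi'(t)|\le C\tau^{-3/2}$.

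The first order condition reads $\Psi'(\phi)=\zeta b'(\phi)+O(\tau^{-1})$. It yields $\phi-r_0=\zeta b'(r_0)/\Psi''(r_0)+o(\tau^{-1/2})$, and so

$$\Psi(\phi(t))-M=B\,t^2\tau^{-3}+o(\tau^{-1}),\qquad B=\frac{c^2\,b'(r_0)^2}{8\Psi''(r_0)}.\tag{9}$$

If $s<\tau_0$, extend $\phi$ continuously by a constant to those $t$ with $\tau<\tau_0$. Put $\bar\delta(X)=X-\phi(\|X\|)X/\|X\|$. Every Bayes estimator equals $\bar\delta$ almost everywhere on $\{\|x\|\ge\tau_0\}$, and almost everywhere on $\mathbb R^d$ if $s\ge\tau_0$.

*The risk.* Now let $t=\|\theta\|$. By (8) and the bound on $\phi'$,

$$|\phi(\|X\|)-\phi(t)|\le C\tau^{-3/2}(1+\|Z\|)^{5/2}.$$

Hence $R(\theta,\bar\delta)=R(\theta,\delta_{\phi(t)})+O(\tau^{-3/2})$. Together with (9), this gives

$$\tau\{M-R(\theta,\bar\delta)\}=\tau\,\gamma_{\phi(t)}(\theta)-B\,t^2/\tau^2+o(1).\tag{10}$$

Suppose $c<c_0$, which means $B<(d-1)\kappa$. Choose $B'$ strictly between these two numbers. By Theorem 2.1(c), there are a compact neighbourhood $I\subset(0,\infty)$ of $r_0$ and a $t_0$ such that $t\gamma_r(\theta)\ge B'$ for $r\in I$ and $t\ge t_0$. By Theorem 2.1(b) and continuity, $\gamma_r(\theta)$ has a positive minimum over $r\in I$, $t\le t_0$. Since $\tau\ge s$, for large $s$ the right side of (10) is at least $(B'-B)/2$ at every $\theta$. The Bayes estimator has finite Bayes risk and is unique up to Lebesgue null sets, so it is admissible. This proves (a).

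Suppose $c>c_0$, and fix $s$. As $t\to\infty$, (10) tends to $(d-1)\kappa-B<0$. Any Bayes estimator $\delta$ satisfies

$$R(\theta,\delta)\ge R(\theta,\bar\delta)-C\,\mathbb E[w(Z)\mathbf 1\{\|Z\|\ge t-\tau_0\}]=R(\theta,\bar\delta)-o(1/t).$$

So its risk exceeds $M$ for large $t$. ∎

## 5. Illustration: a Kotz type distribution

Take $f(t)=2te^{-t}/(d\pi^{d/2})$, which for $d=6$ is the density of Section 4.3 of [10]. Take the reflected normal choice $\rho(t)=1-e^{-\alpha t}$ in loss (2), and put

$$a=\alpha(1-\omega),\qquad\mu=\frac{2a^2}{d(1+a)},\qquad\nu=\alpha\omega+\frac a{1+a}.$$

Completing the square gives

$$\Psi(r)=1-\frac{(1+\mu r^2)\,e^{-\nu r^2}}{(1+a)^{d/2+1}},\qquad b(r)=\frac{a\,r\,(1+2/d+\mu r^2)\,e^{-\nu r^2}}{(1+a)^{d/2+2}}.$$

The sign of $\mu-\nu$ is that of $\chi=\alpha(1-\omega)\{2-(d+2)\omega\}-d$. There are three cases.

| Case | Minimum of $\Psi$ | Is $X$ minimax? | $M-M_m$ is asymptotic to a multiple of |
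|---|---|---|---|
| $\chi<0$ | at $0$, with $p=2$ | yes | $\lambda_2(\Omega)\,m^{-2}$ |
| $\chi=0$ | at $0$, with $p=4$ | yes | $\lambda_{4/3}(\Omega)\,m^{-4/3}$ |
| $\chi>0$ | at $r_0=(1/\nu-1/\mu)^{1/2}$ | no | $h(\Omega)\,m^{-1}$ |

In the last case $\Psi''(r_0)=4(\mu-\nu)(1+a)^{-d/2-1}e^{-\nu r_0^2}>0$, so **C2** holds. For any $\alpha>d/2$, all three cases occur as $\omega$ varies.

For $d=2$ and $\alpha=9/2$, the transition is at $\omega=1/3$. At $\omega=1/9$, the risk of $X$ is $0.96$, while $M\approx0.9456$, $r_0\approx0.676$, $\kappa\approx0.0413$ and $c_0\approx5.86$.

For loss (1), the same calculation shows that $\Psi''(0)<0$, so that $X$ is not minimax, whenever

$$\frac{\omega}{1-\omega}<\Big(\frac{2\alpha}d-1\Big)(1+\alpha)^{-d/2-2}.$$

## 6. Concluding remarks

When $X$ is not minimax, the best equivariant shifts have a positive length but an arbitrary direction. Letting the direction depend on the data gives a gain that is linear in the divergence of the direction field, with no quadratic cost at leading order. This explains the rate $1/m$, the Cheeger constant, and the light tails of the minimax priors.

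The cut-off $c_0$ is shown to be sharp only within the family $\pi_{c,s}$, and the case $c=c_0$ is not decided. We have not determined the lightest possible tail among all priors with a minimax Bayes estimator.

## 7. Appendix

Part (b) of the first lemma is a form of the continuous max-flow min-cut theorem of Strang [16]; see also [9].

**Lemma 7.1.** *Let $\Omega$ be as in Section 3.1, and let $\varepsilon>0$.*

**(a)** *The infimum defining $h(\Omega)$ may be restricted to sets with $\overline E\subset\Omega$. Moreover, the values of $h$, $h^*$ and $\lambda_q$ on the open $\iota$-neighbourhood of $\Omega$ tend to their values on $\Omega$ as $\iota\downarrow0$.*

**(b)** *There is a regular $V$ with $\operatorname{div}V\ge h(\Omega)-\varepsilon$ on $\Omega$.*

**(c)** *If $d\ge2$, there are a regular $V$ and $c>0$ with $\operatorname{div}V\ge h^*(\Omega)-\varepsilon$ on $\Omega$ and $\operatorname{div}V(y)\ge c/(1+\|y\|)$ on $\mathbb R^d$.*

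**(d)** *If $p,q>1$ are conjugate, there is $V\in C_c^\infty$ with $\operatorname{div}V-(q-1)\|V\|^p\ge\lambda_q(\Omega)-\varepsilon$ on $\Omega$.*

**Proof.** (a) Patch the inward directions of the Lipschitz charts of $\partial\Omega$ by a partition of unity. This gives a field $\xi\in C_c^\infty$ such that $\Phi_t=\mathrm{id}+t\xi$ maps $\overline\Omega$ into $\Omega$ for small $t>0$. Each such $\Phi_t$ also maps a neighbourhood of $\overline\Omega$ into $\Omega$. It is a diffeomorphism that changes volumes, perimeters and Rayleigh quotients by factors $1+O(t)$. Transporting competitors by $\Phi_t$ proves the claims, since the three constants can only decrease when the domain grows.

In the rest of the proof, $O$ is an $\iota$-neighbourhood of $\Omega$ whose relevant constant is within $\varepsilon/2$ of that of $\Omega$. All mollifications have radius less than $\iota$.

(b) For $\varphi\in C_c^\infty(O)$, the coarea formula gives $\int\|\nabla\varphi\|\ge h(O)\int_O|\varphi|$. So $\nabla\varphi\mapsto-h(O)\int_O\varphi$ is a linear functional of norm at most $1$ on a subspace of $L^1(\mathbb R^d;\mathbb R^d)$. By the Hahn–Banach theorem it is represented by a field $V_0$ with $\|V_0\|\le1$, and $\operatorname{div}V_0=h(O)$ in $O$ as distributions. Mollify $V_0$, cut it off outside a large ball, and multiply by a constant slightly below $1$.

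(c) The same argument, with $\varphi\in C_c^\infty(\mathbb R^d)$, gives $\|V_0\|\le1$ and $\operatorname{div}V_0=h^*(O)\mathbf 1_O$ on $\mathbb R^d$. A mollification $V_1$ satisfies $\|V_1\|\le1$ and $\operatorname{div}V_1\ge0$, with $\operatorname{div}V_1=h^*(O)$ on $\Omega$.

Let $g=g(\|y\|)$ be smooth and non-decreasing, equal to $0$ on a ball about the origin containing $\overline\Omega$ and to $1$ far away. Put $V_2=(1-g)V_1+g\,y/\|y\|$. Then

$$\operatorname{div}V_2=(1-g)\operatorname{div}V_1+g\,\frac{d-1}{\|y\|}+g'\Big(1-\frac{y^\top V_1}{\|y\|}\Big)\ge0 .$$

The field $V_3=y/\sqrt{1+\|y\|^2}$ has divergence at least $(d-1)/(1+\|y\|)$. Take $V=(1-2c)V_2+cV_3$ with $c>0$ small.

(d) The first eigenfunction $u\in W_0^{1,q}(O)$ is positive and continuous in $O$, and is a weak solution of $-\operatorname{div}(\|\nabla u\|^{q-2}\nabla u)=\lambda_q(O)u^{q-1}$ [14]. Put $V_0=-u^{1-q}\|\nabla u\|^{q-2}\nabla u$. Testing the equation with $\varphi u^{1-q}$, for $\varphi\in C_c^\infty(O)$, gives

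$$\operatorname{div}V_0=\lambda_q(O)+(q-1)\|V_0\|^p\quad\text{in }O.$$

Mollify, apply Jensen's inequality, and cut off outside $\overline\Omega$. ∎

The second lemma is a weighted, uniform version of the elimination of randomization of Dvoretzky, Wald and Wolfowitz [7].

**Lemma 7.2.** *Let $m,\varepsilon>0$. Let $\delta=X-r_0U$, where $U$ has $\sigma$-density $k(X,\cdot)$ given $X$. Then there is a measurable $u:\mathbb R^d\to S$ such that, for all $\theta$,*

$$|R(\theta,X-r_0u(X))-R(\theta,\delta)|\le\frac{\varepsilon}{m+\|\theta\|}.$$

**Proof.** Fix a unit cube $Q$. Cut $Q$ into cubes $Q_i$ and $S$ into cells $S_j$, all of diameter at most $1/n$. Split each $Q_i$ into parts of volumes $\int_{Q_i}\int_{S_j}k\,d\sigma\,dx$, and let $u_n$ take a fixed value in $S_j$ on the $j$th part. The linear functionals

$$\varphi\mapsto\int_Q\varphi(x,u_n(x))\,dx-\int_Q\int_S\varphi(x,u)k(x,u)\,\sigma(du)\,dx$$

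have norm at most $2$ on $L^1(Q;C(S))$. They tend to $0$ on the dense set of uniformly continuous $\varphi$. Hence they tend to $0$ uniformly on relatively compact sets.

Now consider

$$\varphi_\theta(x,u)=(m+\|\theta\|)\,W(x-\theta,-r_0u)\,f(\|x-\theta\|^2).$$

This element of $L^1(Q;C(S))$ depends continuously on $\theta$, by continuity of translation. Its norm is at most $C\int_{Q-\theta}(1+\|z\|)w(z)f(\|z\|^2)\,dz$, which tends to $0$ as $\|\theta\|\to\infty$ by **C1**. So the family $\{\varphi_\theta\}$ is relatively compact.

Tile $\mathbb R^d$ by unit cubes. On the $l$th cube, choose $n$ so that the functional is at most $\varepsilon2^{-l}$ in absolute value on this family, and set $u=u_n$ there. Summing over $l\ge1$ gives the result. ∎
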